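\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper, total={5.5in, 8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{A short proof of boundary controllability of the 1D wave equation in
non-cylindrical domains, with a corrected stability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We consider the 1D wave equation between two $\mathcal{C}^1$ curves that do not
meet and whose speeds are bounded by a constant less than one. One end is
clamped. We give a short proof of Mokhtari's theorem: a Dirichlet control at the
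other end gives exact controllability in the energy space if and only if
$T\geq T^{\ast}$, the time of one round trip of a characteristic, and the control
is unique for $T=T^{\ast}$. A trajectory is described by one arbitrary function,
and a state by the restriction of its derivative to an interval. Controllability
then says that two intervals do not overlap. The same description corrects the
printed formula for the null control. It also shows that the accompanying criteria
for decay under boundary feedback fail on moving domains, and it gives necessary
and sufficient conditions to replace them.
\end{abstract}

\section{Introduction and preliminaries}

Let $\alpha,\beta$ be continuous functions on $[0,\infty)$ with $\alpha(0)=0$ and
$\beta(0)=1$. Throughout the paper we assume that
\begin{equation}\label{assumption}
\alpha<\beta,\qquad \alpha,\beta\in\mathcal{C}^1(0,\infty),\qquad
\kappa:=\max\{\|\alpha'\|_{L^\infty},\|\beta'\|_{L^\infty}\}<1 .
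\end{equation}
In the domain $Q=\{(t,x):t>0,\ \alpha(t)<x<\beta(t)\}$ we study the control system
\begin{equation}\label{control}
\left\{
\begin{array}{ll}
y_{tt}=y_{xx} & \text{in } Q,\\
y(t,\alpha(t))=\frac12u(t),\quad y(t,\beta(t))=0 & \text{for } t>0,\\
y(0,x)=y_0(x),\quad y_t(0,x)=y_1(x) & \text{for } 0<x<1,
\end{array}\right.
\end{equation}
and the feedback system
\begin{equation}\label{stability}
\left\{
\begin{array}{ll}
y_{tt}=y_{xx} & \text{in } Q,\\
y_t(t,\alpha(t))=f(t)y_x(t,\alpha(t)),\quad y(t,\beta(t))=0 & \text{for } t>0,\\
y(0,x)=y_0(x),\quad y_t(0,x)=y_1(x) & \text{for } 0<x<1.
\end{array}\right.
\end{equation}
Here $f\in\mathcal{C}([0,\infty))$ never takes the value $-1$, and we put
$F=(1-f)/(1+f)$.

Endpoints moving at constant speed were treated with multipliers by Sun, Li and Lu
\cite{Sun} and with Fourier series by Sengouga \cite{Sengouga}. For one fixed
endpoint, Haak and Hoang \cite{Haak} found the optimal time for a class of curves,
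by solving an Abel functional equation and expanding in Fourier series. Gugat
\cite{Gugat19} used travelling waves to steer the string to rest from the fixed
endpoint in minimal time. For two smooth curves, the Carleman estimates of Shao
\cite{Shao} decide controllability at every time except the critical one. Feedback
at a moving endpoint was studied by Gugat \cite{Gugat08} and by Ammari, Bchatnia
and El Mufti \cite{Ammari}, and a damped string travelling at constant speed by
Ghenimi and Sengouga \cite{Ghenimi}.

The general controllability theorem, with the critical time included, is due to
Mokhtari \cite[Theorem 4]{Mokhtari}. (All our references to this work concern its
arXiv version.) His proof cuts $Q$ into two families of regions, computes the
Riemann invariants on each region in terms of the control, and solves for the
control in three separate configurations.

The proof given here never expresses the solution in terms of the control. We
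describe all waves that vanish at the clamped end, choose one with the required
initial and final states, and take its value at the other end as the control. This
needs one lemma (Lemma \ref{window}) and the comparison of two intervals
(Section \ref{sec:control}). There are no regions, no configurations, no
observability estimate and no change of domain.

The ingredients are old. Writing a wave reflected at a moving end in terms of one
function is a form of d'Alembert's formula that is standard for moving mirrors
\cite{Davies}. It appears in the debonding model of Dal Maso, Lazzaroni and Nardini
\cite{DLN}, and De Nitti and Shao \cite[(2.8)]{DS} use it to control that model.
Haak and Hoang \cite{Haak} write the energy as an integral over a single moving
interval. Choosing a free function first and computing the control from it is the
flatness approach, applied to strings by Mounier, Rudolph, Fliess and Rouchon
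\cite{Mounier}. Our contribution is to combine these ideas so that the theorem for
two moving ends becomes immediate.

Two parts of \cite{Mokhtari} cannot be proved as printed, because they are false:
the closed formula for the null control (Remark \ref{rem:formula}) and the decay
criteria of \cite[Theorem 8]{Mokhtari} (Example \ref{ex:strip}). We prove corrected
versions of both. The critical time, the uniqueness of the control and the
extinction time for $f\equiv1$ are proved exactly as stated there.

We use the following notation.
\begin{itemize}
\item $\alpha^{\pm}(t)=t\pm\alpha(t)$ and $\beta^{\pm}(t)=t\pm\beta(t)$. By
\eqref{assumption}, these are increasing bi-Lipschitz maps of $[0,\infty)$ onto
$[0,\infty)$ and $[\pm1,\infty)$ respectively.

\item $X_t$ is the space of pairs
$(h,k)\in H^1(\alpha(t),\beta(t))\times L^2(\alpha(t),\beta(t))$ with
$h(\beta(t))=0$, with the energy norm $\|(h,k)\|^2=\|h'\|_{L^2}^2+\|k\|_{L^2}^2$.
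The state at time $t$ is $Y(t)=(y(t,\cdot),y_t(t,\cdot))$.

\item The subscript $\loc$ means ``on every bounded subinterval''. The symbol
$\asymp$ denotes two-sided bounds with constants depending only on $\kappa$.

\item A \emph{wave} is a function $y\in\mathcal{C}(\overline{Q})$ with
$y_{tt}=y_{xx}$ in the sense of distributions, such that $y_t$ and $y_x$, extended
by zero, belong to $\mathcal{C}([0,\infty);L^2(\mathbb{R}))$. Solutions are sought
among waves. As recalled in Lemma \ref{window}, $y_t\pm y_x$ is then a function of
$t\pm x$, so the feedback law makes sense for almost every $t$.
\end{itemize}
Finally, set
\begin{equation}\label{maps}
\rho=\beta^+\circ(\beta^-)^{-1},\qquad
\theta=(\alpha^+)^{-1}\circ\rho\circ\alpha^-,\qquad T^{\ast}=\theta(0).
\end{equation}
The right end reflects the line $t-x=s$ into the line $t+x=\rho(s)$. A
characteristic that leaves the left end at time $t$ returns there at time
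$\theta(t)$. Since $\alpha<\beta$,
\begin{equation}\label{order}
\alpha^+(t)<\beta^+(t)=\rho(\beta^-(t))<\rho(\alpha^-(t))=\alpha^+(\theta(t)),
\end{equation}
and in particular $\theta(t)>t$.

\section{Main results}

We first record that both systems are well posed.

\begin{theorem}\label{thm:wp}
Assume \eqref{assumption} and let $(y_0,y_1)\in X_0$. System \eqref{control} has a
unique solution for every $u\in H^1_{\loc}(0,\infty)$ with $u(0)=2y_0(0)$. System
\eqref{stability} has a unique solution for every continuous $f$ that omits the
value $-1$.
\end{theorem}

\subsection{Controllability result}

\begin{definition}
We call system \eqref{control} exactly controllable at time $T$ when every state of
$X_0$ can be steered to every state of $X_T$ by some $u\in H^1_{\loc}(0,\infty)$.
\end{definition}

\begin{theorem}\label{thm:control}
Assume \eqref{assumption}. System \eqref{control} is exactly controllable at time
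$T>0$ if and only if
\[
T\geq T^{\ast}=(\alpha^+)^{-1}\circ\beta^+\circ(\beta^-)^{-1}(0).
\]
For $T=T^{\ast}$, the initial and target states determine the control
$u\in H^1(0,T^{\ast})$ uniquely. For the target $(0,0)$ it is
\begin{equation}\label{null}
u(t)=\left\{
\begin{array}{ll}
\displaystyle y_0(0)+y_0(\alpha^+(t))+\int_0^{\alpha^+(t)}y_1(x)\,dx,
 & 0\leq t\leq(\alpha^+)^{-1}(1),\\[3mm]
\displaystyle y_0(0)-y_0(\sigma(t))+\int_0^{\sigma(t)}y_1(x)\,dx,
 & (\alpha^+)^{-1}(1)\leq t\leq T^{\ast},
\end{array}\right.
\end{equation}
where $\sigma=-\beta^-\circ(\beta^+)^{-1}\circ\alpha^+$.
\end{theorem}

\begin{remark}\label{rem:formula}
Formula \eqref{null} differs from \cite[(12)]{Mokhtari} by the constant $y_0(0)$, by
the sign of $y_0(\sigma(t))$, and by the Jacobians of $\alpha^+$ and $\sigma$ in the
integrals. A correction is unavoidable. For $\alpha\equiv0$, $\beta\equiv1$ and
$y_1=0$, the printed formula gives $u(0)=u(2)=y_0(0)$, whereas the boundary
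condition forces $u(0)=2y_0(0)$ and $u(2)=0$.

The Jacobians are lost in \cite{Mokhtari} in the passage to Riemann invariants.
There the condition $y(t,\beta(t))=0$ is replaced by $y_t(t,\beta(t))=0$, although
its derivative is $y_t+\beta'y_x=0$, and similarly at the left end. We work with
\eqref{control} itself. Remark \ref{rem:first} covers the first-order system of
\cite{Mokhtari} as well.
\end{remark}

\subsection{Stability result}

Let $b=(\beta^-)^{-1}\circ\alpha^-$, so that a characteristic leaving the left end at
time $t$ reaches the right end at time $b(t)$. Write $\theta^{[n]}$ for the $n$-th
iterate of $\theta$ and put $J=(0,T^{\ast})$. For $t>0$ and $\tau\in J$ define
\begin{equation}\label{G}
G(t)=|F(t)|\left(\frac{1-\alpha'(t)}{1+\alpha'(t)}\cdot
\frac{1-\beta'(b(t))}{1+\beta'(b(t))}\right)^{1/2},\qquad
\Psi_n(\tau)=\prod_{i=0}^{n-1}G(\theta^{[i]}(\tau)),
\end{equation}
with $\Psi_0=1$. Each $\Psi_n$ is bounded and continuous on $J$.

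\begin{theorem}\label{thm:stab}
Assume \eqref{assumption}, and let $f$ be continuous and omit the value $-1$. The
following statements hold for system \eqref{stability}, in the energy norm.
\begin{enumerate}
\item[(i)] Every solution satisfies $\|Y(t)\|\to0$ as $t\to\infty$ if and only if
$\sup_{n,\tau}\Psi_n(\tau)<\infty$ and $\Psi_n\to0$ in $L^2(J)$.

\item[(ii)] Let $g:[0,\infty)\to(0,\infty)$ be nonincreasing, for instance
$g(t)=e^{-\omega t}$ with $\omega>0$. There is a constant $C$ such that
$\|Y(t)\|\leq Cg(t)\|Y(0)\|$ for all solutions and all $t\geq0$ if and only if
\[
\sup_{n\geq0,\ \tau\in J}\ \frac{\Psi_n(\tau)}{g(\theta^{[n]}(\tau))}<\infty .
\]

\item[(iii)] If $f\equiv1$, then $Y(T)=0$ for every solution if and only if
$T\geq T^{\ast}$.
\end{enumerate}
\end{theorem}

The criteria of \cite[Theorem 8]{Mokhtari} are stated in terms of functions $\psi_n$
which, in our notation, satisfy
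$\psi_n(\alpha^-(\tau))=\prod_{i=0}^{n}|F(\theta^{[i]}(\tau))|$. They omit the
Doppler factor, that is, the square root in \eqref{G}. Two examples compare the
statements.

\begin{example}[Cylindrical domain]
If $\alpha\equiv0$ and $\beta\equiv1$, then $\Psi_{n+1}=\psi_n$. If also $f\geq0$,
then $0\leq\psi_{n+1}\leq\psi_n\leq1$, and (i) reduces to $\psi_n\to0$ almost
everywhere. Up to a null set, this is the condition of \cite{Mokhtari}.
\end{example}

\begin{example}[Travelling interval]\label{ex:strip}
Let $\alpha(t)=rt$ and $\beta(t)=1+rt$ with $|r|<1$, and let $f$ be constant. The
width is constant, so the energy norm is uniformly equivalent to the full
$H^1\times L^2$ norm. We have
\[
\theta(t)=t+\frac{2}{1-r^2},\qquad \psi_n=|F|^{n+1},\qquad
\Psi_n=\Big(|F|\,\frac{1-r}{1+r}\Big)^n .
\]
For $r=\frac12$ and $f=0$ we get $\psi_n=1$, so \cite[(16)]{Mokhtari} fails. Yet
$\Psi_n=3^{-n}$, and all solutions decay exponentially.

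For $r=-\frac12$ and $f=\frac13$ we get $\psi_n=2^{-n-1}$, and
\cite[(16), (19)]{Mokhtari} predict exponential decay. Yet $\Psi_n=(3/2)^n$. One can
check directly that
\[
y(t,x)=c^{\,3(t+x)}-c^{\,t-x+4},\qquad c=(3/2)^{1/4},
\]
solves \eqref{stability} and grows exponentially. This solution also contradicts the
rate statement \cite[(17), (18)]{Mokhtari}: take $g$ continuous, nonincreasing and
equal to $2^{-n}$ on $[4n,\,4n+4-\frac1{n+1}]$ for each $n\geq0$.
\end{example}

\section{Construction of the exact solution}

To each time $t\geq0$ we attach the interval
\[
I_t=[\alpha^+(t),\,\alpha^+(\theta(t))].
\]

\begin{lemma}\label{window}
\begin{enumerate}
\item[(a)] The waves that vanish on $x=\beta(t)$ are exactly the functions
\begin{equation}\label{rep}
y(t,x)=w(t+x)-w(\rho(t-x)),\qquad w\in H^1_{\loc}(0,\infty).
\end{equation}
\item[(b)] For each $t\geq0$, the state $Y(t)$ of \eqref{rep} depends only on
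$w'|_{I_t}$. The map $w'|_{I_t}\mapsto Y(t)$ is a linear bijection from $L^2(I_t)$
onto $X_t$, and $\|Y(t)\|\asymp\|w'\|_{L^2(I_t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We recall d'Alembert's argument. A wave satisfies
$(\partial_t\mp\partial_x)(y_t\pm y_x)=0$. Each line $t\pm x=\mathrm{const}$ meets $Q$
in an interval, because $\alpha^\pm$ and $\beta^\pm$ are increasing. Hence
$y_t\pm y_x$ is a function of $t\pm x$. These two functions are in $L^2_{\loc}$, since
the energy is finite at each time $t\geq0$. Integrating, we get
\[
y=w(t+x)+\widetilde w(t-x),\qquad
w\in H^1_{\loc}(0,\infty),\quad \widetilde w\in H^1_{\loc}(-1,\infty).
\]
Conversely, every such sum is a wave, by continuity of translations in $L^2$. It
vanishes on $x=\beta(t)$ if and only if $\widetilde w\circ\beta^-=-w\circ\beta^+$, that
is, $\widetilde w=-w\circ\rho$. This does not restrict $w$, because composition with
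the bi-Lipschitz map $\rho$ preserves $H^1_{\loc}$.

(b) Differentiating \eqref{rep} gives
\begin{equation}\label{inv}
y_t+y_x=2w'(t+x),\qquad y_t-y_x=-2\rho'(t-x)\,w'(\rho(t-x)).
\end{equation}
As $x$ runs through $(\alpha(t),\beta(t))$, the points $t+x$ and $\rho(t-x)$ run through
\[
(\alpha^+(t),\beta^+(t))\qquad\text{and}\qquad(\beta^+(t),\alpha^+(\theta(t))),
\]
by \eqref{order}. These are the two parts into which $\beta^+(t)$ cuts $I_t$. Moreover
$\rho'\asymp1$. So \eqref{inv} is a bijection, with equivalent norms, between
$w'\in L^2(I_t)$ and pairs $(y_t+y_x,\,y_t-y_x)\in L^2\times L^2$. Such pairs
correspond to the elements of $X_t$, since $y(t,\cdot)$ is recovered from $y_x$ and
$y(t,\beta(t))=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
By \eqref{rep} and \eqref{inv}, the conditions at the left end in \eqref{control} and
in \eqref{stability} read, respectively,
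\begin{align}
u(t)&=2w(\alpha^+(t))-2w(\alpha^+(\theta(t))),\label{u}\\
\rho'(\alpha^-(t))\,w'(\alpha^+(\theta(t)))&=F(t)\,w'(\alpha^+(t)).\label{fb}
\end{align}
At $t=0$, \eqref{u} is the hypothesis $u(0)=2y_0(0)$, so \eqref{u} is equivalent to its
derivative. In both cases $z=w'\circ\alpha^+$ must therefore solve an equation
\[
z\circ\theta=Az+B,\qquad\text{with given }A\in L^\infty_{\loc},\ B\in L^2_{\loc}.
\]
The initial state prescribes $z$ on $J=(0,\theta(0))$, by Lemma \ref{window}(b). The
equation then determines $z$ on $\theta(J),\theta^{[2]}(J),\dots$ in turn. These
consecutive intervals fill $(0,\infty)$ up to their endpoints, because a finite limit
of $\theta^{[n]}(0)$ would be a fixed point of $\theta$. So there is exactly one
solution $z\in L^2_{\loc}$.
\end{proof}

\section{Proof of main results}

\subsection{Proof of the controllability theorem}\label{sec:control}

By Lemma \ref{window}(a), every solution of \eqref{control} has the form \eqref{rep}.
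Conversely, every $w\in H^1_{\loc}$ gives a solution, with the control
$u\in H^1_{\loc}$ defined by \eqref{u}. By Lemma \ref{window}(b), choosing the states
$Y(0)$ and $Y(T)$ amounts to choosing two arbitrary square-integrable functions as the
restrictions of $w'$ to
\[
I_0=[0,\alpha^+(T^{\ast})]\qquad\text{and}\qquad I_T=[\alpha^+(T),\alpha^+(\theta(T))].
\]

If $T\geq T^{\ast}$, these intervals share at most one point. Any two choices are then
compatible, and we may take $w'=0$ elsewhere. So the system is exactly controllable.

If $T<T^{\ast}$, both intervals contain $[\alpha^+(T),\alpha^+(T^{\ast})]$. The initial
state with $w'=1$ on $I_0$ then cannot be steered to zero.

If $T=T^{\ast}$, the intervals are adjacent, so the two states determine $w'$ on all of
$[0,\alpha^+(\theta(T^{\ast}))]$. By \eqref{u}, they determine $u$ on $[0,T^{\ast}]$.

It remains to compute $u$ for the target $(0,0)$. In this case $w$ is constant on
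$I_{T^{\ast}}$. Constants cancel in \eqref{rep}, so we may take $w=0$ there. Then
\eqref{u} becomes $u=2w\circ\alpha^+$ on $[0,T^{\ast}]$. Also $w(\rho(0))=0$, and hence
$w(0)=y_0(0)$. For $0\leq x\leq1$, formula \eqref{rep} at $t=0$ gives
\[
w(x)-w(\rho(-x))=y_0(x),\qquad w(x)+w(\rho(-x))=y_0(0)+\int_0^xy_1 .
\]
The sum of these identities at $x=\alpha^+(t)$ is the first line of \eqref{null}. Their
difference at $x=\sigma(t)$, where $\rho(-x)=\alpha^+(t)$, is the second line.
\ \rule{0.5em}{0.5em}

\begin{remark}\label{rem:first}
The system analysed in \cite[(5)]{Mokhtari} is $p_t+p_x=q_t-q_x=0$, with $p+q=v$ at the
left end and $p+q=0$ at the right end. As $v$ ranges over $L^2_{\loc}$, its solutions are
\[
q=\zeta(t+x),\qquad p=-\zeta(\rho(t-x)),\qquad \zeta\in L^2_{\loc}\text{ arbitrary}.
\]
This is \eqref{inv} without the factor $\rho'$, so the state at time $t$ again
corresponds to $\zeta|_{I_t}$. The same comparison of $I_0$ and $I_T$ shows that this
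system is exactly controllable in $L^2\times L^2$ if and only if $T\geq T^{\ast}$, with a
unique control at $T=T^{\ast}$. Its null control is $v=\zeta\circ\alpha^+$. On the two
intervals of \eqref{null} this equals $q(0,\alpha^+(t))$ and $-p(0,\sigma(t))$, as found
in \cite[Section 4.1]{Mokhtari}.
\end{remark}

\subsection{Proof of the stability theorem}

Put $e=(1+\alpha')\,|w'\circ\alpha^+|^2$. By Lemma \ref{window}(b),
$\|Y(t)\|^2\asymp\int_t^{\theta(t)}e$. As the initial state varies, $e|_J$ ranges over
all nonnegative functions in $L^1(J)$.

Differentiating $\alpha^+\circ\theta=\rho\circ\alpha^-$ gives
$(1+\alpha'\circ\theta)\,\theta'=(1-\alpha')\,\rho'\circ\alpha^-$. We also have
$\rho'\circ\alpha^-=(1+\beta'\circ b)/(1-\beta'\circ b)$. Therefore \eqref{fb} yields
\[
\theta'\cdot(e\circ\theta)
=\frac{1-\alpha'}{\rho'\circ\alpha^-}\,F^2\,|w'\circ\alpha^+|^2=G^2e ,
\]
and by iteration $(\theta^{[n]})'\cdot(e\circ\theta^{[n]})=\Psi_n^2\,e$ on $J$.

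For $\tau\in J$, let $N(t,\tau)$ be the least $n\geq0$ with $\theta^{[n]}(\tau)\geq t$.
It is the only $n$ for which $\theta^{[n]}(\tau)\in[t,\theta(t))$. Cut $[t,\theta(t))$
along the intervals $\theta^{[n]}(J)$ and pull each piece back to $J$. We obtain
\begin{equation}\label{energy}
\|Y(t)\|^2\asymp\int_J\Psi_{N(t,\tau)}(\tau)^2\,e(\tau)\,d\tau,\qquad
\|Y(0)\|^2\asymp\int_Je(\tau)\,d\tau .
\end{equation}

(i) For $\theta^{[n]}(0)\leq t<\theta^{[n+1]}(0)$ we have $N\in\{n,n+1\}$, and
$N\equiv n$ at $t=\theta^{[n]}(0)$. So all solutions tend to zero if and only if
$\int_J\Psi_n^2e\to0$ for every $e\in L^1(J)$. This property implies that the $\Psi_n$
are uniformly bounded, by the Banach--Steinhaus theorem. Taking $e=1$ shows that
$\Psi_n\to0$ in $L^2(J)$. The converse follows from the density of bounded functions in
$L^1(J)$.

(ii) If $\Psi_n\leq C\,g\circ\theta^{[n]}$ for all $n$, then
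$\Psi_{N(t,\tau)}(\tau)\leq Cg(t)$ because $g$ is nonincreasing, and \eqref{energy} gives
the decay estimate. Conversely, assume that estimate. Fix $n$ and $\tau\in J$, and let
$t=\theta^{[n]}(\tau)$, so that $N(t,\cdot)=n$ on $[\tau,T^{\ast})$. In \eqref{energy}
take $e=\varepsilon^{-1}\mathbf{1}_{(\tau,\tau+\varepsilon)}$ and let $\varepsilon\to0$.
Since $\Psi_n$ is continuous, we get $\Psi_n(\tau)\leq C'g(\theta^{[n]}(\tau))$ with $C'$
independent of $n$ and $\tau$.

(iii) Here $\Psi_n=0$ for $n\geq1$, so \eqref{energy} reads
$\|Y(T)\|^2\asymp\int_{J\cap[T,\infty)}e$. This vanishes for every $e$ if and only if
$T\geq T^{\ast}$. \ \rule{0.5em}{0.5em}

\section{Further remarks and open questions}

\begin{itemize}
\item The proofs of Lemma \ref{window} and of Theorems \ref{thm:wp} and
\ref{thm:control} work unchanged if $\alpha<\beta$ are only Lipschitz, with constant
less than one. In particular, the curves may meet after the control time $T$: it is
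enough to continue both of them by constants from time $T$ on.

\item The proof of Theorem \ref{thm:stab} also applies to the first-order feedback system
\cite[(6)]{Mokhtari}. The factor $\rho'$ then disappears from \eqref{fb}, so the second
fraction in \eqref{G} is replaced by its reciprocal.

\item The argument depends on d'Alembert's formula. It does not cover equations with a
potential, nor the distributed control problem raised in \cite[Section 5]{Mokhtari}. We
do not know whether these admit equally short proofs.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ammari} K. Ammari, A. Bchatnia and K. El Mufti, Stabilization of the wave
equation with moving boundary, arXiv:1705.01622.

\bibitem{DLN} G. Dal Maso, G. Lazzaroni and L. Nardini, Existence and uniqueness of
dynamic evolutions for a peeling test in dimension one, \emph{J. Differential Equations}
261 (2016), 4897--4923.

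\bibitem{Davies} P. C. W. Davies and S. A. Fulling, Radiation from moving mirrors and
from black holes, \emph{Proc. Roy. Soc. London Ser. A} 356 (1977), 237--257.

\bibitem{DS} N. De Nitti and A. Shao, Controllability of a one-dimensional dynamic
debonding model, arXiv:2508.19755.

\bibitem{Ghenimi} S. E. Ghenimi and A. Sengouga, Energy decay estimates for an axially
travelling string damped at one end, arXiv:2211.10537.

\bibitem{Gugat08} M. Gugat, Optimal boundary feedback stabilization of a string with
moving boundary, \emph{IMA J. Math. Control Inform.} 25 (2008), 111--121.

\bibitem{Gugat19} M. Gugat, Exact controllability of a string to rest with a moving
boundary, \emph{Control Cybernet.} 48 (2019), 69--87.

\bibitem{Haak} B. H. Haak and D.-T. Hoang, Exact observability of a 1D wave equation on a
non-cylindrical domain, arXiv:1705.10652.

\bibitem{Mokhtari} Y. Mokhtari, On boundary controllability and stabilizability of the 1D
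wave equation in non-cylindrical domains, arXiv:2003.02747.

\bibitem{Mounier} H. Mounier, J. Rudolph, M. Fliess and P. Rouchon, Tracking control of a
vibrating string with an interior mass viewed as delay system, \emph{ESAIM Control Optim.
Calc. Var.} 3 (1998), 315--321.

\bibitem{Sengouga} A. Sengouga, Exact boundary observability and controllability of the
wave equation in an interval with two moving endpoints, arXiv:1803.08254.

\bibitem{Shao} A. Shao, On Carleman and observability estimates for wave equations on
time-dependent domains, arXiv:1805.07859.

\bibitem{Sun} H. Sun, H. Li and L. Lu, Exact controllability for a string equation in
domains with moving boundary in one dimension, \emph{Electron. J. Differential Equations}
2015, No. 98, 1--7.

\end{thebibliography}

\end{document}
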